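# Keeping the Most Probable Hyperstates Can Prevent Learning in Bayes-Adaptive POMDPs, for Any Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a Bayes-Adaptive POMDP holds a belief over physical states and Dirichlet counts. A standard approximation keeps the $K$ most probable of these hyperstates after each update. This is optimal for a single step, and it is exact when $K$ is a large enough polynomial in the elapsed time. We ask whether its long-run learning error vanishes as $K$ grows. In a variant of Tiger it does. In a two-state maintenance problem with one unknown probability it does not, although the exact posterior is consistent. For every $K$ and every policy that keeps exploring, the estimate almost surely approaches that of a one-particle agent. Under random actions, the agent eventually becomes certain, for all later time, that its machine is intact. We also show that budgets polynomial in the horizon can fail after a short blind phase. Finally, we give a different deletion rule whose excess prediction loss per step vanishes as $K$ grows, on every history.

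**Keywords:** Bayesian reinforcement learning, partial observability, belief monitoring, beam search, consistency

## 1. Introduction

An agent that cannot see its state cannot count its transitions. The Bayes-Adaptive POMDP (BAPOMDP) of Ross et al. (2011) deals with this by making the counts part of the hidden state. Since the exact belief keeps growing, Ross et al. propose approximations with $K$ particles. The simplest, called *Most Probable*, updates exactly and then retains the $K$ heaviest hyperstates. It is justified by its minimal one-step $L_1$ error, and it is used for their largest experiments.

The purpose of the belief, however, is to learn over many steps. This suggests a question: **if an agent explores forever, does Most Probable learn a nearly correct model once $K$ is large enough?**

There is good reason to expect so. Learning from a single best state sequence is known to be biased, but a hyperstate is not a sequence. All sequences with the same counts and final state are merged, and their probabilities are added. One particle can thus carry exponentially many sequences, and polynomially many particles carry them all. We confirm that merging can work as hoped: in a variant of Tiger, the long-run error is $O(K^{-1/2})$ (Theorem 1).

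Our main result is that the answer is nevertheless no (Theorems 2 and 3). We consider a machine that occasionally breaks, and a test whose false alarm rate $\theta$ is unknown. Under uniformly random actions, the estimate $\hat\theta_t$ satisfies, almost surely,

$$
\lim_{t\to\infty}\lim_{K\to\infty}\hat\theta_t=\theta,
\qquad\text{but}\qquad
\lim_{t\to\infty}\hat\theta_t=\frac{\theta+\eta\nu}{1+\eta}\quad\text{for every }K .
$$

Here $\eta$ is the probability of a breakdown, and $\nu$ is the alarm rate of a broken machine. The limit does not depend on $K$ at all. The model is correctly specified, and neither the prior nor the data is adversarial.

The cause is a configuration that we call a *lock*. All $K$ particles agree that the machine is good, and their weights are so similar that no broken hypothesis can displace one. The work lies in proving that the filter reaches a lock from any belief, and that some lock eventually withstands the drift of the weights.

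Section 2 fixes notation, and Section 3 treats Tiger. Section 4 gives the negative results. Section 5 presents a pruning rule that does preserve learning. Section 6 discusses earlier work.

## 2. Background and Notation

### 2.1 Bayes-Adaptive POMDPs

Consider a finite POMDP with state set $S$, transition probabilities $T^{sas'}$ and observation probabilities $O^{s'az}$. Each row $T^{sa\cdot}$ or $O^{s'a\cdot}$ is either known or has an independent Dirichlet prior with positive integer counts. Only in Section 3 do two rows share their counts.

We collect all $m$ counts in a vector $n$. Its prior value is $n^0$, and $\alpha=\|n^0\|_1$. We write $\mathrm{Dir}(\vartheta;n)$ for the corresponding density of the unknown rows $\vartheta$.

A *hyperstate* is a pair $(s,n)$. Let $T_n,O_n$ be the mean model under $\mathrm{Dir}(\cdot;n)$. After action $a$ and observation $z$, the exact update sends weight $b(s,n)T_n^{sas'}O_n^{s'az}$ to $(s',n')$, for each $s'$. Here $n'$ is $n$ with the counts of this transition and observation incremented, if their rows are unknown. Weights sent to the same hyperstate are added, and the result is normalized.

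We write $b_t$ for the exact belief after $t$ steps. It represents the posterior density $\sum_{s,n}b_t(s,n)\mathrm{Dir}(\vartheta;n)$. A count grows by at most one per step, so $b_t$ has at most $|S|(t+1)^m$ hyperstates.

### 2.2 Pruning Filters

A *pruning filter* maintains a belief $\hat b_t$. At each step it applies the exact update, deletes some hyperstates, and renormalizes. The hyperstates in its support are its *particles*.

The Most Probable filter $\mathrm{MP}(K)$ keeps the $K$ heaviest hyperstates. Unless stated otherwise, it breaks ties by an arbitrary fixed rule. We also allow a deterministic nondecreasing budget $K_t$. When a single probability $\theta$ is unknown, $\hat\theta_t$ denotes its mean under $\hat b_t$.

A policy is *$p$-exploring* if, after every history, it takes each action with probability at least $p>0$. It may depend on the filter's belief. Probabilities and expectations refer to the true model.

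## 3. A Domain Where More Particles Help

Consider a Tiger problem played in rounds of three actions.

1. *Open* places the tiger behind one of two doors, uniformly and unobserved.
2. *Listen* reports the correct door with an unknown probability $\theta\in(0,1)$, the same for both doors.
3. *Look* reveals the tiger with a known probability $r>0$, and otherwise shows nothing.

The counts record correct and incorrect reports. Their sum is known, so a hyperstate consists of a door and the count $j$ of correct reports.

**Theorem 1** *Let $K$ be even, and break ties in favor of smaller $j$. Then $\mathrm{MP}(K)$ satisfies, almost surely,*
$$\limsup_{t\to\infty}|\hat\theta_t-\theta|\le \frac1{r\sqrt K}.$$

**Proof** See Appendix A. ■

Here the retained counts form an interval. Nearly all successors merge, and only an endpoint is discarded.

## 4. A Domain Where No Number of Particles Is Enough

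### 4.1 The Machine

Our domain is a maintenance problem in the tradition of Smallwood and Sondik (1973). The machine is either good or broken, and it starts good. There are four actions.

| Action | Transition | Observation |
|---|---|---|
| use | a good machine breaks with probability $\eta<1/2$; a broken one stays broken | none |
| repair | the machine becomes good | none |
| gauge | no change | $z=1$ with probability $\mu_G$ if good, $\mu_B$ if broken |
| test | no change | alarm ($z=1$) with probability $\theta$ if good, $\nu$ if broken |

All five parameters lie in $(0,1)$, and only $\theta$ is unknown. There is therefore one Dirichlet row, with counts $n=(n_0,n_1)$ and mean $\rho(n)=n_1/(n_0+n_1)$. A test that follows a repair gives a direct sample of $\theta$.

Define
$$
\Lambda=\ln\frac{1-\eta}{\eta},\qquad \epsilon=\frac\Lambda6,\qquad
\lambda_1=\ln\frac{\mu_G}{\mu_B},\qquad \lambda_0=\ln\frac{1-\mu_G}{1-\mu_B}.
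$$
We assume throughout that $\mu_G\neq\mu_B$, and that either $\lambda_1/\lambda_0$ is irrational or $\min_z|\lambda_z|\le\epsilon$. This holds for almost all parameter values. One example is $\eta=0.1$, $\mu_G=0.1$, $\mu_B=0.3$.

### 4.2 Locked Beliefs

Suppose that the filter holds $K$ good particles, and that all ratios of their weights are below $e^\Lambda$. When the machine is used, every good successor outweighs every broken successor. The filter therefore remains certain that the machine is good, and no alarm can change this, because there is no broken particle to reweight. We call such a belief *locked*.

A lock need not last. The particles have different counts, so tests change their relative weights.

**Definition 1** *A time $u$ is a* doubt *if $\hat b_u$ gives positive probability to the machine being broken. Let $D_t$ be the number of doubts up to time $t$. Let $\bar z_t$ be the fraction of tests up to time $t$ that raised an alarm.*

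The exact belief is in doubt after every use of the machine. Most Probable hardly ever is.

**Theorem 2** *There is a constant $C$, depending only on the machine, the prior and $p$, such that the following hold under every $p$-exploring policy.*

*(a) For every nondecreasing budget $K_t$ and all $t\ge2$, $\ \mathbb E[D_t]\le e^{CK_t^4}\ln t$.*

*(b) For every constant budget, almost surely on the event that $\bar z_t$ converges, there are only finitely many doubts.*

**Proof** See Appendix A. ■

The proof constructs a sequence of $O(K^3)$ actions and observations that turns a new doubt into a lock. We then follow the ancestry of the particles. Particles with a recent common ancestor have similar counts, so their weights stay close. If the lock breaks and is rebuilt at once, some ancestor must therefore lose all its descendants. This can happen fewer than $K$ times.

### 4.3 Consequences for Learning and Planning

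An agent that never doubts the machine attributes every alarm to the sensor. This is exactly what $\mathrm{MP}(1)$ does.

**Theorem 3** *Under every $p$-exploring policy, the exact posterior mean converges to $\theta$ almost surely. If the budget is constant, or more generally $K_t=o((\ln t)^{1/4})$, then Most Probable satisfies, almost surely,*
$$
\hat\theta_t-\bar z_t\to0
\qquad\text{and}\qquad
\liminf_{t\to\infty}|\hat\theta_t-\theta|\ge \tfrac12\,p^2\eta\,|\nu-\theta| .
$$
*Under uniformly random actions, both $\bar z_t$ and $\hat\theta_t$ converge almost surely to $(\theta+\eta\nu)/(1+\eta)$.*

**Proof** See Appendix A. ■

Now let *use* earn $+1$ on a good machine and $-1$ on a broken one, and let the other actions earn $0$. Consider the lookahead planner of Ross et al. (2011, Algorithm 3) with any fixed depth. It uses $\mathrm{MP}(K)$ for all belief updates, and the best immediate reward at the leaves. At each step the agent takes a uniformly random action with probability $4p$, and otherwise follows the planner.

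**Theorem 4** *For every $K$ and every depth, the rewards $R_u$ of this agent satisfy*
$$
\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{u<t}R_u\le-1+3p+\frac{2p}{\eta}.
$$

**Proof** See Appendix A. ■

For small $p$, this is nearly the worst possible return. Blindly alternating *repair* and *use*, with the same exploration, earns $1/2-O(p)$ per step.

### 4.4 Polynomial Budgets

Theorem 2 allows a very long wait before the first lock. With a few more unknown parameters, a lock can arise almost at once.

Give the machine $d+1$ additional actions, called *modes*, where $d\ge1$. Each acts like *use*, but has its own unknown breakdown probability with a uniform prior.

**Theorem 5** *For every $K$ there is a fixed initial sequence of at most $2dK^{1/d}+2$ actions with the following property. If only the four original actions are taken afterwards, then $\mathrm{MP}(K)$ has no further doubt, whatever it observes. Along such a history, the exact belief has at most $4(t+1)^{d+2}$ hyperstates.*

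**Proof** See Appendix A. ■

Thus, over a horizon $t$, a budget of order $t^d$ can be no better than one particle for learning $\theta$, while a budget of order $t^{d+2}$ is exact. For $d=6$ and $K=64$, the sequence constructed in the proof has 14 steps.

## 5. A Pruning Rule That Preserves Learning

Deleting hyperstates is not in itself the obstacle. We now consider an arbitrary BAPOMDP and change only the choice of survivors.

Fix an integer $L\ge1$. Let $\mathcal G$ be the set of models in which each unknown row is proportional to a vector with entries in $\{1,\dots,L\}$. Algorithm 1 keeps the counts that are most probable *conditionally* on a physical state and a model in $\mathcal G$.

> Apply the exact update to $\hat b_{t-1}$, obtaining $b'$.
> **if** $L$ divides $t$ **then**
> &emsp;**for all** $\vartheta\in\mathcal G$ and all states $s$ of positive probability **do**
> &emsp;&emsp;mark one hyperstate $(s,n)$ that maximizes $b'(s,n)\,\mathrm{Dir}(\vartheta;n)$
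> &emsp;delete the unmarked hyperstates from $b'$
> **return** normalized $b'$

Algorithm 1: Conditional pruning.

**Theorem 6** *Algorithm 1 never holds more than $K=|S|^2(L+1)^{2m}$ hyperstates. Let $\zeta=(2m+\ln K)/L$, which is $O(K^{-1/(2m)}\ln K)$ for a fixed domain. On every possible history,*
$$
\hat b_t(s,n)\le (t+1)^\alpha e^{\zeta t}\,b_t(s,n)\qquad\text{for all }(s,n).
$$
*The cumulative logarithmic loss of its predictions of the observations exceeds that of the exact belief by at most $\zeta t+\alpha\ln(t+1)$.*

*On the machine of Section 4.1, under every $p$-exploring policy, it satisfies $\limsup_t|\hat\theta_t-\theta|\le\sqrt{8\zeta}/p$ almost surely.*

**Proof** See Appendix A. ■

The grid makes this rule expensive when $m$ is large. Its role is to show that deletion alone, with the Bayesian weights left unchanged, can give an error that vanishes with $K$.

## 6. Related Work

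Most Probable was proposed for BAPOMDPs by Ross et al. (2008, 2011), and Poupart and Vlassis (2008) describe a similar truncation. Keeping the best $K$ hypotheses is much older, and appears in tracking (Reid, 1979) and decoding (Anderson and Mohan, 1984). Saeedi et al. (2017) derive it from a variational objective and note that it becomes exact as $K\to\infty$. Duran-Martin (2026) derives it from a one-step bound on predictive divergence. These arguments concern a single step or a fixed data set. Theorem 3 shows that they do not extend to long-run learning.

The bias of learning from one best assignment of the hidden variables is classical, both for mixtures (Bryant and Williamson, 1978) and for Viterbi training (Lember and Koloydenko, 2008). It is also folklore that a list of paths can fill up with variants that differ only in old decisions, and Theorem 5 is a quantitative form of that observation. Merging paths with equal sufficient statistics makes exact inference polynomial (see Fearnhead, 2005, for mixtures), and Theorem 1 shows that it can make the bias vanish. We know of no earlier result showing that a filter with such merging degenerates almost surely, for every $K$, to its one-particle version.

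Randomized particle methods have a related difficulty with static parameters, known as path degeneracy (Kantas et al., 2015). Katt et al. (2019) counter particle degeneracy in factored BAPOMDPs by reinvigoration. General guarantees for approximate beliefs rely on mixing (Boyen and Koller, 1998), which static parameters lack, or on a bound for the distance to the exact posterior (Ohn, 2026).

Our proofs borrow several ideas. Waiting for random input to spell a chosen word is familiar from synchronizing automata (Volkov, 2008). Theorem 6 combines Viterbi's idea of one survivor per state with the method of types (Csiszár, 1998). Lemma 6 follows the testing argument of Schwartz (1965).

## 7. Conclusion

Minimizing the belief error at every step does not preserve learning in a BAPOMDP. With two states and one unknown probability, every fixed number of particles has the same long-run bias as a single particle. A different choice of survivors makes the bias vanish with the budget.

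The results have limitations. The factor $e^{CK^4}$ is only an upper bound, and we do not claim that random exploration produces a lock within a practical horizon. For the basic machine, the smallest growing budget that ensures consistency lies somewhere between the orders $(\ln t)^{1/4}$ and $t^2$. Our arguments also do not cover the Monte-Carlo and Weighted Distance filters of Ross et al. (2011). The latter favors diversity of physical states, and its long-run behavior remains open.

## Appendix A. Theorems and Proofs

We first treat Tiger. Lemmas 1 to 4 then lead to Theorem 2, and two further lemmas prepare the remaining proofs.

**Proof of Theorem 1** Let $K=2k$. Just after *open*, the two doors have equal weight for each $j$, and the tie rule keeps or deletes them together. Let $w_N$ be the retained distribution of $j$ at that moment, where $N$ is the total count. The next round first turns it into

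- $\tilde w(j+1)\propto j\,w_N(j)$, if the report is revealed to be correct;
- $\tilde w(j)\propto (N-j)\,w_N(j)$, if it is revealed to be incorrect;
- $\tilde w(j)=\frac{N-j}{N}w_N(j)+\frac{j-1}{N}w_N(j-1)$, if nothing is revealed.

Then the $k$ largest entries are kept. The three cases have probabilities $r\theta$, $r(1-\theta)$ and $1-r$, independently across rounds.

We claim that $w_N$ is log-concave and supported on an interval. The first two cases clearly preserve this property. For the third, call a sequence $c$ *ultra-log-concave of order $l$* if $c(i)/\binom li$ is log-concave with no internal zeros. Liggett (1997) proves that the convolution of such sequences, of orders $l$ and $l'$, is ultra-log-concave of order $l+l'$. With $c(i)=\binom{N-2}{i}w_N(i+1)$ we have
$$
\binom{N-1}{i}\tilde w(i+1)=\frac{N-1}{N}\,\big(c(i)+c(i-1)\big),
$$
so $\tilde w$ is log-concave. It has at most $k+1$ entries. Pruning therefore removes at most one, which is an endpoint of mass at most $1/(k+1)$. This proves the claim.

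Put $\beta=\sqrt{8/k}$, and define
$$\Phi_N=\beta^{-1}\ln\sum_j w_N(j)e^{\beta j},\qquad x_N=\Phi_N/N .$$
Every retained $j$ is within $k$ of $\Phi_N$. Let $Y_N$ equal $1$, $0$ or $x_N$ in the three cases.

Almost surely, all retained values of $j$ and $N-j$ tend to infinity. In the first two cases, the normalized reweighting is then uniformly $1+o(1)$. In the third case, Hoeffding's lemma gives $1+(e^\beta-1)j/N\le e^{\beta j/N+\beta^2/8}$. Pruning increases no weight by more than a factor $1+1/k$. Hence
$$
\Phi_{N+1}\le\Phi_N+Y_N+\frac\beta8+\frac1{\beta k}+o(1)=\Phi_N+Y_N+\frac1{\sqrt K}+o(1).
$$

Write $Y_N-x_N=r(\theta-x_N)+\xi_N$, where the $\xi_N$ are bounded martingale differences. The series $\sum_i\xi_i/(i+1)$ converges almost surely. Therefore
$$y_N=x_N+\sum_{i\ge N}\frac{\xi_i}{i+1}-\theta-\frac1{r\sqrt K}$$
satisfies $y_{N+1}\le(1-\frac r{N+1})y_N+o(1/N)$, which gives $\limsup y_N\le0$. The same argument applied to $N-j$ gives the lower bound. ■

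### Conventions for the Machine

A *letter* is an action together with its observation. The letters are $\mathsf{use}$, $\mathsf{repair}$, $\mathsf{gauge}_z$ and $\mathsf{test}_z$, for $z\in\{0,1\}$. Under a $p$-exploring policy, each letter has conditional probability at least
$$q=p\min\{\theta,1-\theta,\nu,1-\nu,\mu_G,1-\mu_G,\mu_B,1-\mu_B\}.$$
Set $\kappa=q^2/12$. Constants below may depend on the machine, the prior and $p$, but never on $K$.

Let $f(n)$ and $g(n)$ be the weights of the good and broken particles. A common factor is irrelevant, so we may write the updates as follows. Here $\nu_1=\nu$, $\nu_0=1-\nu$, and $e_z$ is the unit vector of count $z$.

$$
\begin{array}{ll}
\mathsf{use}: & f'=(1-\eta)f,\quad g'=g+\eta f,\quad\text{then prune};\\[2pt]
\mathsf{repair}: & f'=f+g,\quad g'=0;\\[2pt]
\mathsf{gauge}_z: & f'=e^{\lambda_z}f,\quad g'=g;\\[2pt]
\mathsf{test}_z: & f'(n+e_z)=\dfrac{n_z}{(n_0+n_1)\,\nu_z}\,f(n),\quad g'=g.
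\end{array}
$$

Only $\mathsf{use}$ can enlarge the support, so no other letter causes pruning. A particle *descends* from every earlier particle that has contributed to its weight. In Lemmas 1 to 4, the budget is a constant $K$.

**Lemma 1** *A good particle with $f(n)>e^{-\Lambda}\max f$ survives $\mathsf{use}$. In particular, $f$ never vanishes, and $\mathsf{use}$ leaves a locked belief unchanged.*

**Proof** A newly created hyperstate has weight at most $\eta\max f$. All heavier hyperstates were already present, so there are at most $K$ of them, and all are kept. The given particle is among them, since its new weight is $(1-\eta)f(n)>\eta\max f$. ■

**Lemma 2** *The following two operations can be performed, and neither changes $g$.*

- Separate: *at most $K^2$ letters $\mathsf{test}_1$ make the supports of $f$ and $g$ disjoint.*
- Scale: *for any real $x$, some $O(1+|x|)$ gauge letters multiply $f$ by a factor in $[e^x,e^{x+\epsilon})$.*

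**Proof** Each $\mathsf{test}_1$ shifts the support of $f$ by $e_1$. A good and a broken particle have equal counts for at most one value of the shift, and there are at most $K^2$ such pairs.

For scaling, note that $\lambda_0$ and $\lambda_1$ have opposite signs. If one has absolute value at most $\epsilon$, use the other to pass the interval $[x,x+\epsilon)$, and then step back into it. If their ratio is irrational, their nonnegative integer combinations are dense in $\mathbb R$. Finitely many words then serve all $x$ in a bounded interval, and repeating one letter reduces any $x$ to that case. ■

Call a belief *ready* if $g\ne0$ and $\max f\le e^{\Lambda+\epsilon}\max g$. Let $c_1$ be the maximum of $|\ln(\rho/\nu)|$ over $\rho\in[\kappa,1]$.

For a ready belief and an integer $\ell\ge0$, we define a word $\mathrm{Copy}(\ell)$. Normalize so that $\max g=1$, and put $h=2c_1(\ell+K^3)+\Lambda+\epsilon$.

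1. Separate, scale so that $\max f\le e^{-h}$, and apply $\mathsf{repair}$. Call the formerly broken particles *live*, and the others *stale*.
2. Apply $\mathsf{test}_1$ exactly $\ell$ times.
3. Repeat the following round until there are $K$ particles, all of weight at least $1$: separate, scale so that $\eta\max f\in[1,e^\epsilon)$, and apply $\mathsf{use}$. The stopping condition is checked at the end of each round.

Because of the separations, no two particles merge during this word.

**Lemma 3** *Suppose that $\rho(n)\ge\kappa$ for all particles during $\mathrm{Copy}(\ell)$. Then step 3 has at most $K$ rounds, and the word has length $O(\ell+K^3)$. During steps 2 and 3, the heaviest good particle is live. At the end:*

*(i) the belief is ready and has $K$ particles, all descended from the initially broken particles;*

*(ii) every broken particle has weight in $[1,e^\epsilon)$, and was created in step 3 from a live particle whose weight then exceeded $e^{-\epsilon}\max f$.*

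**Proof** Each round creates a broken hyperstate of weight at least $1$. If the round discards any hyperstate of weight at least $1$, then $K$ such hyperstates remain, and the loop ends. Otherwise, the number of broken particles of weight at least $1$ increases. This number is at most $K-1$ by Lemma 1. Hence there are at most $K$ rounds, and steps 2 and 3 contain at most $\ell+K^3$ tests.

After step 1, the ratio of a stale weight to $\max f$ is at most $e^{-h}$. A test multiplies this ratio by at most $e^{2c_1}$, and the other letters do not increase it. It therefore never exceeds $e^{-\Lambda-\epsilon}$.

After each round, $\max f\in[e^\Lambda,e^{\Lambda+\epsilon})$. Stale particles and their broken copies then have weight below $1$, so none remains at the end. There are at most $K-1$ live particles, so at least one final particle is broken. Broken weights do not change after their creation, and they are below $e^\epsilon$. This gives (i) and (ii).

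The scaling in step 1 needs $O(\ell+K^3)$ letters. Each later scaling needs $O(1+j)$ letters, where $j$ is the number of tests since the previous scaling. This gives the length. ■

The *locking word* of a ready belief is
$$
\mathrm{Copy}(0),\quad \mathrm{Copy}(6K^3),\quad \mathrm{Copy}(0),\quad
\text{separate},\quad \text{scale so that }\max f\in[1,e^\epsilon),\quad \mathsf{repair}.
$$
As long as $\rho\ge\kappa$, its length is at most $c_2K^3$, for a constant $c_2\ge\max(7,\epsilon)$. The first copy equalizes weights. The second selects particles that react almost identically to tests. The third fills the budget with their descendants.

Fix $M\ge c_2K^4$ and put $\delta=\epsilon/(2M)$. Call a time interval *calm* if two conditions hold:

- all particles during it satisfy $\rho(n)\ge\kappa$;
- whenever one of these particles descends from another, their values of $\ln\rho$ differ by at most $\delta$.

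**Lemma 4** *Given any history up to time $t$, the expected number of doubts $u>t$ for which $[t,u]$ is calm is at most $2Mq^{-M}$.*

**Proof** We divide the run into *attempts*, and stop when it ceases to be calm. An attempt first prescribes the letter $\mathsf{repair}$. It then alternates between waiting for the next doubt and prescribing the locking word of the current belief. It *fails* as soon as the actual letter differs from a prescribed one, and a new attempt then begins. Prescriptions are only a device of the analysis, and they do not affect the policy.

During a wait we have $g=0$, and the wait can end only with $\mathsf{use}$. At that moment $\max f=e^\Lambda\max g$, so the belief is ready.

We claim that at most $K-1$ waits of one attempt end in a doubt. The initial repair and the first $K-1$ locking words contain at most $M$ letters, and we need only consider these.

Let each broken particle at the first of these doubts found a *family*, consisting of its descendants. No particles merge later in the attempt, so the families are disjoint. Let $\sigma_i$ be the value of $\ln\rho$ for the founder of family $i$. By calmness, all its members satisfy $|\ln\rho-\sigma_i|\le\delta$.

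Consider two particles, from families $i$ and $i'$, that remain good during a stretch of a locking word containing $j\le M$ tests. The logarithm of their weight ratio changes by
$$
j(\sigma_i-\sigma_{i'}),\quad\text{up to an error of at most }2M\delta=\epsilon. \tag{1}
$$

*Step 1: after a locking word, all $K$ weights are within a factor $e^{4\epsilon}$.*

By Lemma 3(ii), the live particles of the second copy start within a factor $e^\epsilon$. Among them, let $x^*$ have the largest family value, say $\sigma^*$. By (1), after $j$ tests of steps 2 and 3, every live particle $x$ of family $i$ satisfies
$$
\ln f(x)-\ln f(x^*)\le2\epsilon-j(\sigma^*-\sigma_i).
$$
In particular, $x^*$ is never pruned, by Lemma 1.

A broken particle at the end of the second copy was created from some $x$ with $f(x)>e^{-\epsilon}f(x^*)$, at a moment when $j\ge6K^3$. Its family therefore satisfies
$$0\le\sigma^*-\sigma_i\le\frac{\epsilon}{2K^3}.$$

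These broken particles become the live particles of the third copy. They start within a factor $e^\epsilon$, and undergo at most $2K^3$ tests before the word ends. By (1), they stay within a factor $e^{3\epsilon}$. After the last scaling, the good weights lie in $[e^{-3\epsilon},e^\epsilon)$ and the broken weights lie in $[1,e^\epsilon)$. The final repair merges none of them. This proves Step 1.

*Step 2: during the following wait, weights in the same family stay within a factor $e^{5\epsilon}$.*

Since the founding of the families, broken particles have been present during a test only when that test was a prescribed $\mathsf{test}_1$. Two members of family $i$ therefore have counts $n$ and $n+je_1$, with $0\le j\le M$.

Let $\mathrm B$ be the Beta function. The letter $\mathsf{test}_z$ multiplies a good weight by $\mathrm B(n+e_z)/(\nu_z\mathrm B(n))$. During the wait, the ratio of the two weights is thus a constant multiple of
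$$
\frac{\mathrm B(n+je_1)}{\mathrm B(n)}=\prod_{l=0}^{j-1}\rho(n+le_1),
$$
evaluated at the current counts. Each factor lies between $\rho(n)$ and $\rho(n+je_1)$. The product therefore stays in $[e^{j\sigma_i-M\delta},e^{j\sigma_i+M\delta}]$, and the ratio changes by a factor of at most $e^\epsilon$. This proves Step 2.

*Step 3: each further doubt eliminates a family.*

Let $F_k$ be the set of families with a broken member at the end of the $k$-th wait. It is nonempty, and $|F_1|\le K-1$. By Lemma 3(i), all $K$ particles after the next locking word belong to families in $F_k$.

Suppose that the following wait ends. A broken hyperstate is then retained, so some good particle $y$ is discarded. Every retained broken particle is the copy of some $x$ with $\eta f(x)\ge(1-\eta)f(y)$, that is, $f(x)/f(y)\ge e^{6\epsilon}$. By Step 2, $x$ is not in the family of $y$. Hence $F_{k+1}\subsetneq F_k$, and the claim follows.

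An attempt thus makes at most $M$ prescriptions, and contains at most $M+K\le2M$ doubts. Let $P_u$ be the number of prescribed letters up to time $u$. Each is met with conditional probability at least $q$, so
$$q^{-P_u}\,\mathbf 1\{\text{no failure by time }u\}$$
is a submartingale. The attempt therefore never fails with probability at least $q^M$, whatever preceded it. The expected number of attempts is at most $q^{-M}$. ■

**Proof of Theorem 2** Split the first $u$ steps into $\lfloor u/2\rfloor$ consecutive pairs. Let $E_u$ be the event that at least $q^2u/4$ of the pairs equal $(\mathsf{repair},\mathsf{test}_1)$. The number of such pairs dominates a binomial variable with success probability $q^2$, so $\Pr(E_u^c)$ decays exponentially.

On $E_u$, for $u\ge\alpha$, every particle at a time in $[u,2u]$ has $n_1\ge q^2u/4$ and $n_0+n_1\le3u$. Hence $\rho(n)\ge\kappa$. One step changes $\ln\rho$ by at most $1/n_1$ along any line of descent. Consequently, on $E_u$, the window
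$$[u,\;u+\lfloor\delta q^2u/4\rfloor]$$
is calm.

For (a), take $M=c_2K_t^4$. Apart from the first $O(M)$ steps, the interval $[0,t]$ is covered by $O(M\ln t)$ such windows. Cutting them wherever the budget increases adds at most $K_t$ pieces. We apply Lemma 4 to each piece, and count every step of a window whose event $E_u$ fails. This gives
$$
\mathbb E[D_t]\le O(M)+O(M\ln t+K_t)\cdot2Mq^{-M}+\sum_u u\Pr(E_u^c)\le e^{CK_t^4}\ln t .
$$

We record a consequence for budgets with $K_t=o((\ln t)^{1/4})$. In that case $\mathbb E[D_t]\le t^{o(1)}$. Markov's inequality and the Borel–Cantelli lemma along the times $2^j$ give $D_t=o(t)$ almost surely.

Let $N_z$ be the number of letters $\mathsf{test}_z$ up to time $t$. Every particle has a line of ancestors, and these are good except at doubts. Its counts are therefore within $D_t$ of $n^0+(N_0,N_1)$. Since $E_t$ holds for all large $t$, we obtain
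$$
\max_{(s,n):\,\hat b_t(s,n)>0}|\rho(n)-\bar z_t|\to0\qquad\text{almost surely}. \tag{2}
$$

For (b), suppose that $\bar z_t$ converges. By (2), the values $\rho(n)$ of all particles converge uniformly to the same limit, and they are eventually at least $\kappa$. Hence $[t,\infty)$ is calm for some integer $t$. For each fixed $t$, Lemma 4 shows that this interval is almost surely either not calm or contains finitely many doubts. A union over $t$ completes the proof. ■

The next lemma holds in any BAPOMDP. Let $\mathcal M(n)=\int\vartheta^{\,n-n^0}\mathrm{Dir}(\vartheta;n^0)\,d\vartheta$, in multi-index notation.

**Lemma 5** *If $n$ is reachable in $t$ steps, then $\mathcal M(n)\ge(t+1)^{-\alpha}\vartheta^{\,n-n^0}$ for every model $\vartheta$.*

**Proof** Consider one row. Let its prior counts be $a_i\ge1$, with sum $A$, and let its increments be $k_i$, with sum $N\le t$. In terms of rising factorials, its factor in $\mathcal M(n)$ is
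$$
\frac{\prod_i(a_i)_{k_i}}{(A)_N}\ \ge\ \frac{\prod_ik_i!}{N!}\binom{N+A-1}{A-1}^{-1}\ \ge\ (t+1)^{-A}\prod_i\vartheta_i^{k_i}.
$$
The last step uses the fact that a multinomial probability is at most one. Now multiply over the rows. ■

**Lemma 6** *Consider the machine under a $p$-exploring policy, and fix $x>0$. Almost surely, for all large $t$, the exact posterior probability of $\{|\vartheta-\theta|>x\}$ is at most $(t+1)^{\alpha+2}e^{-p^2x^2t/8}$.*

**Proof** Let $k=\lceil p^2t/4\rceil$. Let $A_t$ be the event that, by time $t$, at least $k$ tests have immediately followed a repair, and that the alarm frequency in the first $k$ of them is within $x/2$ of $\theta$.

Under any false alarm rate $\vartheta$, the successive outcomes of such tests are independent Bernoulli$(\vartheta)$ variables. Under the true model, $A_t$ therefore holds for all large $t$ almost surely. If $|\vartheta-\theta|>x$, then Hoeffding's inequality gives $\Pr_\vartheta(A_t)\le e^{-kx^2/2}$.

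Let $\mathcal L_t(\vartheta)$ be the likelihood of the history, and put
$$
I_t=\int_{|\vartheta-\theta|>x}\frac{\mathcal L_t(\vartheta)}{\mathcal L_t(\theta)}\,\mathrm{Dir}(\vartheta;n^0)\,d\vartheta .
$$
Then $\mathbb E[I_t\mathbf 1_{A_t}]\le e^{-p^2x^2t/8}$. By Markov's inequality and the Borel–Cantelli lemma, $I_t\le t^2e^{-p^2x^2t/8}$ for all large $t$.

The likelihood is a nonnegative combination of monomials $\vartheta^{\,n-n^0}$. By Lemma 5, the same integral over all $\vartheta$ is therefore at least $(t+1)^{-\alpha}$. The posterior probability is the ratio of the two integrals. ■

**Proof of Theorem 3** Consistency of the exact posterior follows from Lemma 6. Equation (2) gives $\hat\theta_t-\bar z_t\to0$.

Let $N=N_0+N_1$ be the number of tests up to time $t$, and let $N_B$ be the number made on a broken machine. By the strong law for bounded martingale differences,
$$N_1=\theta N+(\nu-\theta)N_B+o(t).$$
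Given the past, a pair of steps consists of a use followed by a test of a broken machine with probability at least $p^2\eta$. Hence $\liminf N_B/t\ge p^2\eta/2$. Since $N_B\le N\le t$, the lower bound on the error follows.

Under uniformly random actions, the physical state is a Markov chain. It breaks with probability $\eta/4$ and is restored with probability $1/4$. Its stationary probability of being broken is $\eta/(1+\eta)$. Each action is independent of the current state, so $N_B/N$ converges to this value, which gives the stated limit. ■

**Proof of Theorem 4** The agent is $p$-exploring. Let $H$ be the search depth. Call a time $u$ *quiet* if it is not a doubt and no word of at most $H$ letters leads from $\hat b_u$ to a doubt.

If $u$ is not quiet, a doubt occurs in $[u,u+H]$ with conditional probability at least $q^H$. By Theorem 2, the expected number of such times before $t$ is at most
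$$q^{-H}(H+1)\,\mathbb E[D_{t+H}]=O(\ln t),$$
where the constant now depends on $K$ and $H$.

At a quiet time, every belief in the search tree is certain that the machine is good. All nodes at the same depth then have the same value, so the planner chooses *use*. In expectation, the first $t$ steps therefore contain at least $(1-3p)t-O(\ln t)$ uses and at most $pt+O(\ln t)$ repairs.

The number of breakdowns exceeds the number of repairs by at most one. Each use of a good machine causes a breakdown with probability $\eta$, so the expected number of such uses is at most $pt/\eta+O(\ln t)$. The total reward is twice the number of uses of a good machine, minus the number of all uses. ■

**Proof of Theorem 5** A *cycle* is one of the new modes followed by a repair. Perform cycles in modes $1,\dots,d$ in rotation. Under a uniform prior, the number of breakdowns in $k$ trials is uniform on $\{0,\dots,k\}$. After $k_i$ cycles in each mode $i$, the exact belief is therefore uniform on $P=\prod_i(k_i+1)$ good hyperstates.

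While $P\le K/2$, the next cycle involves no pruning and at most doubles $P$. Stop as soon as $P>K/2$, at which point $P\le K$. The $k_i$ differ by at most one, so each is at most $K^{1/d}$.

Now perform one cycle in mode $d+1$. It creates $2P>K$ hyperstates of equal weight, of which $K$ are kept. Their counts are distinct, so the repair merges none of them. The belief is now locked.

All $K$ particles have the same counts for the test row. Under the four original actions their weights therefore remain equal, and Lemma 1 shows that the lock is permanent.

Finally, in the exact belief there are at most two physical states and two count vectors for the last mode. There are at most $t+1$ count vectors for each other mode, and at most $(t+1)^2$ for the test row. ■

**Proof of Theorem 6** A pruning leaves at most $|S|L^m$ hyperstates. At any time in the next $L$ steps, each of them has at most $|S|(L+1)^m$ descendants. This proves the size bound.

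Consider the state sequences that are consistent with the history and end in $(s,n)$. Weight each by its initial probability times all its factors from known rows. Let $c_t(s,n)$ be the sum of these weights. Let $\hat c_t(s,n)\le c_t(s,n)$ be the sum over those sequences that never meet a deleted hyperstate. Then
$$
b_t(s,n)=\frac{c_t(s,n)\mathcal M(n)}{W_t},\qquad
\hat b_t(s,n)=\frac{\hat c_t(s,n)\mathcal M(n)}{\hat W_t},
$$
where $W_t$ and $\hat W_t$ are the normalizing sums.

Define $Q_t(\vartheta,s)=\sum_nc_t(s,n)\vartheta^{\,n-n^0}$, and define $\hat Q_t$ likewise from $\hat c_t$. Between prunings, both obey the forward recursion of the model $\vartheta$, which has nonnegative coefficients.

For fixed $\vartheta\in\mathcal G$ and $s$, the score in Algorithm 1 is proportional to the term of $\hat Q_t(\vartheta,s)$ indexed by $n$, taken before pruning. Thus the largest of at most $K$ terms is kept. By induction,
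$$
\hat Q_t(\vartheta,s)\ge K^{-t/L}Q_t(\vartheta,s)\qquad\text{for all }\vartheta\in\mathcal G\text{ and }s\in S. \tag{3}
$$
In particular, the filter is well defined on every possible history.

Given any model $\vartheta$, replace each unknown entry $\vartheta_i$ by $\max(1,\lceil L\vartheta_i\rceil)$, and normalize the rows. This gives a model $\vartheta'\in\mathcal G$ with $\vartheta'_i\ge e^{-m/L}\vartheta_i$. Our monomials have degree at most $2t$, so Lemma 5 and (3) yield
$$
\hat W_t\ \ge\ (t+1)^{-\alpha}\sum_s\hat Q_t(\vartheta',s)\ \ge\ (t+1)^{-\alpha}e^{-\zeta t}\sum_sQ_t(\vartheta,s).
$$
Averaging over the prior gives $\hat W_t\ge(t+1)^{-\alpha}e^{-\zeta t}W_t$. Since $\hat c_t\le c_t$, the pointwise bound follows.

The exact predictive probabilities of the observations multiply to $W_t$. The filter's predictive probability at step $u$ is at least $\hat W_u/\hat W_{u-1}$, because pruning only removes mass. Their product is thus at least $\hat W_t$, which proves the loss bound.

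On the machine, combine the pointwise bound with Lemma 6. For every rational $x>\sqrt{8\zeta}/p$, the probability of $\{|\vartheta-\theta|>x\}$ under $\hat b_t$ tends to zero almost surely. The last claim follows. ■
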